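# Two-Sided Control Contraction Metrics: Optimal Operation Is Steady or Periodic for $C^2$-Generic State Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric allows every trajectory of a nonlinear system to be tracked. We ask which trajectory is best in long-run average cost. The system is time-invariant and control-affine. The running cost is smooth and coercive, and is strictly convex with quadratic growth in the input. We assume controllability to and from an equilibrium, and that singular arcs in each compact set have bounded duration. For a system with an equilibrium, both properties follow from a convex certificate: a uniformly bounded strong control contraction metric for each direction of time. We prove that, for an open and dense set of state costs in the $C^2$ topology, the optimal regime is a single equilibrium or periodic orbit, with a hyperbolic Pontryagin lift and a quadratic turnpike inequality. The fully actuated case proves Mañé's conjecture in the $C^2$ topology for smooth autonomous Tonelli Lagrangians on closed manifolds of every dimension.

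## I. Introduction

Many control systems have two layers, one that selects a target trajectory and one that tracks it. Building on contraction analysis [2], Manchester and Slotine [1] gave a convex criterion for the tracking layer: if a control contraction metric (CCM) exists, every feasible target can be exponentially stabilized. Later work treated Finsler metrics [3], Lie groups [4] and necessary conditions [5].

This leaves the choice of target. For a plant in continuous operation the natural criterion is average cost, and cycling can outperform every steady state [6], [7]. The central stability results of economic model predictive control *assume* that an equilibrium or a periodic orbit is optimal, in the strong form of a strict dissipation inequality [8]–[10]. The assumption can fail even for a controllable linear plant. The question is whether such failure is exceptional.

For fully actuated systems this is a well-known problem in Lagrangian dynamics. Optimal regimes are then Mather's minimizing measures [11]. Mañé [12] proved that the minimizing measure is unique for a generic potential, and conjectured that it is generically carried by an equilibrium or a periodic orbit. Contreras and Iturriaga [13] showed that such an orbit, once present, can be made hyperbolic and persistent. Figalli and Rifford [14] proved density in the $C^1$ topology, and in the $C^2$ topology under additional regularity hypotheses. Contreras [16], using [15], proved the $C^2$ conjecture on surfaces. We know of no earlier proof in higher dimensions, and of no corresponding result for underactuated systems.

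We prove that steady or periodic optimal operation is $C^2$-open and dense in every dimension and for any number of inputs, under Assumptions A1–A3 below. The assumptions on the system can be certified by two CCMs, one for each direction of time. They do not require feedback linearizability or the absence of singular trajectories.

Penalizing the distance to a well-chosen closed orbit is an established idea in ergodic optimization [17]–[19]. There the orbit is found using hyperbolicity and entropy estimates [20], which are unavailable here. The new ingredient is a variational choice of the orbit, combined with an average over all the places where a competing trajectory can be cut. For an orbit of period $T$, the averaging divides the cost of cutting by $T$, and this is what makes the penalty small.

## II. Preliminaries and Problem Setup

The state space $X$ is a connected smooth submanifold of some $\mathbb R^\nu$, closed as a subset and without boundary. The main cases are $\mathbb R^n$ and compact manifolds. Norms and the distance $d$ are Euclidean, covectors are identified with tangent vectors, and a prime on a matrix or vector denotes transposition. We consider

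$$\dot x=F(x,u):=f(x)+B(x)u,\qquad u\in\mathbb R^m,\tag{1}$$

with $f,B$ smooth and inputs locally square integrable. In local coordinates let $A=\partial F/\partial x$. A trajectory is *singular* on an interval if it carries a nonzero solution of

$$\dot\eta=-A'\eta,\qquad B'\eta=0.\tag{2}$$

Equivalently, its linearization is not controllable on that interval.

The running cost is $L(x,u)+V(x)$. The function $L$ is fixed. The *potential* $V$ ranges over the Banach space $C^2_b(X)$ of $C^2$ functions with bounded value, gradient and Hessian. We assume the following.

- **A1:** There is an equilibrium $(x_e,u_e)$ such that every state can be steered to $x_e$, and reached from $x_e$, in finite time.
- **A2:** For each compact $K\subset X$ there is $h>0$ such that no trajectory in $K$ is singular on an interval of length $h$.
- **A3:** $L$ is smooth, $L_{uu}>0$, and $L\ge\alpha_0(|x|+|F(x,u)|+|u|^2)-C_0$ for some $\alpha_0,C_0>0$. On each compact set of states, $|L|+|L_x|\le C(1+|u|^2)$.

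A *loop* $P$ is a periodic trajectory with a specified period $|P|>0$, not necessarily minimal. Equilibria are loops. We also write $P$ for the set of states that it visits. The cost, the optimal average and the *excess* are

$$J_V(P)=\int_P(L+V)\,dt,\qquad c_V=\inf_P\frac{J_V(P)}{|P|},\qquad E_V(P)=J_V(P)-c_V|P|\ge0 .$$

By A1 and Lemma 1 in the appendix, $c_V$ is also the infimum of the long-run average cost over all trajectories from any initial state. A loop is *optimal* if its excess is zero.

**Example 1.** Let $z_1,z_2\in\mathbb C$, $u\in\mathbb R$, $V=0$ and

$$\dot z_1=iz_1+u,\qquad \dot z_2=i\sqrt2\,z_2+u,\qquad L=u^2+(|z_1|^2-1)^2+(|z_2|^2-1)^2 .$$

The system is linear and controllable, and A1–A3 hold. The trajectories of zero cost are the unforced motions on the torus $|z_1|=|z_2|=1$. Thus $c_V=0$. None of these motions is periodic, so no loop is optimal.

We say that $V$ has a *periodic turnpike* if there are an optimal loop $P^\star$ and $\kappa>0$ such that

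$$E_V(P)\ge\kappa\int_P\min\{1,d(x,P^\star)^2\}\,dt\qquad\text{for every loop }P.\tag{3}$$

The Pontryagin Hamiltonian is $H_V(x,p)=\min_u\{L+V+p'F\}$. By A3, the minimizing input is a smooth function of $(x,p)$. A *lift* of a trajectory is a solution of $\dot x=\partial_pH_V$, $\dot p=-\partial_xH_V$ that produces its state and input. A nonconstant periodic lift is called hyperbolic if it is hyperbolic within its level set of $H_V$.

## III. Generic Periodicity of Optimal Operation

**Theorem 1.** *Under A1–A3, the potentials with a periodic turnpike form an open and dense subset of $C^2_b(X)$. For each such potential:*

1. *the optimal loop $P^\star$ is an equilibrium or a simple closed orbit, and its lift is hyperbolic;*
2. *there are $\bar\kappa>0$ and a locally bounded function $C(\cdot)$ such that every trajectory satisfies, for all $t\ge0$,*

$$\int_0^t(L+V-c_V)\,dt\ \ge\ \bar\kappa\int_0^t\min\{1,d(x,P^\star)^2\}\,dt-C(x(0)).\tag{4}$$

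Inequality (4) is strict dissipativity with respect to $P^\star$, in the form of finite available storage. It implies that a trajectory with optimal average cost spends a fraction of time tending to one in every neighbourhood of $P^\star$. All proofs are in the appendix. Here we describe the density argument, which is the main step.

### A. The Averaging Argument in Discrete Time

Consider cycles in a compact metric space, with a step cost that is $K$-Lipschitz in each endpoint and has optimal average zero. Fix $k>0$. Let $\gamma$ minimize the *total* quantity $J(P)+k|P|$ over all cycles, with minimum value $\tau$ and length $T$.

Take any cycle $P$ of length $N$, and label each of its points by a nearest point of $\gamma$. Suppose that label $j$ occurs $N_j$ times. Moving those points onto $\gamma_j$ splits $P$ into $N_j$ cycles, each worth at least $\tau$. Hence

$$J(P)+kN+2K\sum_{t\text{ has label }j}d(x_t,\gamma)\ \ge\ \tau N_j .$$

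Summing over the $T$ labels and dividing by $TN$ gives

$$\frac1N\Big(J(P)+\frac{2K}{T}\sum_t d(x_t,\gamma)\Big)\ \ge\ \frac\tau T-k=\frac{J(\gamma)}T .$$

So $\gamma$ becomes exactly optimal after a perturbation with Lipschitz constant $2K/T$.

### B. The Construction in Continuous Time

For smooth costs, moving a point of a minimizer changes the cost only to second order. The penalty can therefore be quadratic in the distance, which leads to the $C^2$ topology. On the other hand, a competitor can now follow $\gamma$ at a slightly different speed, so $\gamma$ itself need not become optimal. When no optimal loop exists, we proceed as follows.

1. Choose $\gamma$ to minimize $E_V(P)+k|P|$ among loops that are not too short. As $k\to0$, the minimum $\tau$ tends to zero and the period $T$ tends to infinity. Minimality forces $\gamma$ to have an embedded tube of radius proportional to $\sqrt\tau$.
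2. Add a small penalty for distance from $\gamma$, and let $P^\star$ be the best loop that runs once around the tube.
3. Add a small penalty for distance from $P^\star$. Averaging over the cross-sections of the tube shows that $P^\star$ is now optimal among all loops.

**Remark 1.** The penalties vary on the scale $\sqrt\tau$, so the proof does not give density in $C^r$ for $r>2$. It also gives no bound on the optimal period.

## IV. Convex Criteria and Consequences

### A. Two-Sided Control Contraction Metrics

Let $X=\mathbb R^n$, let $b_i$ be the columns of $B$, and let $\partial_v$ denote the derivative along $v$. A *two-sided CCM* is a pair of smooth symmetric matrix functions $W^\pm(x)$, bounded above and below by positive multiples of the identity, such that

$$\begin{aligned}
&\pm\Big(-\partial_fW^\pm+\tfrac{\partial f}{\partial x}W^\pm+W^\pm\tfrac{\partial f}{\partial x}'\Big)-\beta^\pm BB'+2\lambda W^\pm<0,\\
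&\partial_{b_i}W^\pm-\tfrac{\partial b_i}{\partial x}W^\pm-W^\pm\tfrac{\partial b_i}{\partial x}'=0,\qquad i=1,\dots,m,
\end{aligned}\tag{5}$$

for some $\lambda>0$ and smooth scalar functions $\beta^\pm(x)$. These are the strong dual conditions of [1], imposed on (1) and on its time reversal. For fixed $\lambda$ they are convex.

**Proposition 1.** *If (1) has an equilibrium and a two-sided CCM, then A1 and A2 hold.*

A single CCM permits asymptotic tracking. The second metric supplies the exact steering used in our proof, and we make no claim for systems with only one.

### B. Optimality of the Layered Architecture

**Corollary 1.** *Assume A3 and the hypotheses of Proposition 1. For $V$ in an open and dense subset of $C_b^2(\mathbb R^n)$, there is a constant or periodic target with the following property. From each initial state, the sampled-data CCM controller of [1] tracking that target has cost on $[0,t]$ within a constant of the least possible cost. The constant is independent of $t$.*

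### C. Mañé's Conjecture in the $C^2$ Topology

A Tonelli Lagrangian has positive definite Hessian and superlinear growth in the velocity.

**Corollary 2.** *Let $\mathcal L$ be a smooth autonomous Tonelli Lagrangian on a closed connected manifold $X$ of any dimension. For $V$ in an open and dense subset of $C^2(X)$, the Lagrangian $\mathcal L+V$ has a unique minimizing measure. It is supported on a hyperbolic equilibrium or a hyperbolic periodic orbit.*

Since smooth functions are dense, the same holds in $C^\infty(X)$ equipped with the $C^2$ topology.

## V. Illustrative Example

Consider

$$\dot x_1=x_2+\sin x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u,\qquad L=|x|^2+u^2 .$$

The distribution spanned by $B$ and $\mathrm{ad}_fB$ is not involutive, so the system is not feedback linearizable. It has singular arcs, on which $\cos x_3=t+\text{const}$. Put

$$W^\pm=\begin{bmatrix}8&\mp2&-1\\ \mp2&1&\mp1\\ -1&\mp1&4\end{bmatrix}>0 .$$

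With $q=\cos x_3$, the upper left $2\times2$ block of $\pm(AW^\pm+W^\pm A')$ is

$$-\begin{bmatrix}4\pm2q&q\\ q&2\end{bmatrix},$$

which is uniformly negative definite. Hence (5) holds for small $\lambda$ and large constant $\beta^\pm$, and Theorem 1 and Corollary 1 apply.

All equilibria lie on the line $x_2=x_3=0$, while $x_2=\cos t$, $x_3=-\sin t$ defines a loop away from that line. Choose $V$ to vanish on the line and to be sufficiently negative on this loop. Then no equilibrium is optimal for any nearby potential. For an open and dense set of those potentials, the optimal regime is a single nonconstant cycle, which the CCM controller stabilizes globally.

## Appendix

Throughout, $\mathcal B$ is a bounded set of potentials in the $C^{1,1}$ norm, so their Hamiltonian vector fields are locally Lipschitz. Constants $C,\alpha>0$ and those in $O(\cdot)$ depend only on the system, $L$ and $\mathcal B$ unless stated otherwise. Lemmas 1–4 adapt standard tools of Aubry–Mather theory; in particular, Lemma 4 is a form of Mather's graph theorem [11]. Lemmas 7 and 8 are control versions of the result of [13]. Lemma 6 contains the new argument.

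**Lemma 1.** *There are $h\ge1$ and a compact set $\mathcal K\subset T^*X$, over which no trajectory is singular for time $h$, such that the following hold for $V\in\mathcal B$.*

1. *For each $N\ge2h$, some loop minimizes $J_V$ among loops of period $N$. Every such loop, called a $V$-minimizer, has a unique lift. The lift is periodic and lies in $\mathcal K$.*
2. *If a $V$-minimizer also minimizes $J_V(P)-e|P|$ among loops of all nearby periods, then $H_V=e$ on its lift.*
3. *Every trajectory satisfies $\int_0^t(L+V-c_V)\,dt\ge-C(x(0))$, with $C(\cdot)$ locally bounded.*

*Proof.* Add a constant to $L$ so that $L+V\ge\alpha_0(|x|+|F|+|u|^2)$ on $\mathcal B$. Choose $b>0$ with $(L+V)(x_e,u_e)\le b$ on $\mathcal B$. Outside the compact set $K_0=\{\alpha_0|x|\le2b\}$ we have $L+V>2b$.

By A2 the linearization at $(x_e,u_e)$ is controllable. Hence a neighbourhood of $x_e$ can be steered to and from $x_e$ in bounded time and at bounded cost. By A1, continuous dependence and compactness, the same holds for any compact set $K$. By waiting at $x_e$, any two points of $K$ can be joined in any time $D\ge T_K$ at cost at most $C_K+bD$.

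For claim 3, let $t'\le t$ be the last visit to $K_0\cup\{x(0)\}$. Close the arc $[0,t']$ by such a connection and use $E_V\ge0$. On $(t',t]$ the integrand is positive, because $c_V\le b$.

Among loops of period $N$, a bound on the cost bounds the state and the $L^2$ norm of the input. Since $F$ is affine and $L$ is convex in $u$, weak compactness gives a minimizer. Its cost is at most $bN$, so it spends at most time $N/2$ outside $K_0$.

Put $T_0=\max\{1,T_{K_0}\}$, suppose $N>2T_0$, and fix $t$. Let $t_1$ be the last visit to $K_0$ up to time $t$, and $t_2$ the first visit from time $t+T_0$ on. Then $D=t_2-t_1\le N$, since otherwise the loop spends more than $N-T_0$ outside $K_0$. By minimality,

$$2b(D-T_0)\le\int_{t_1}^{t_2}(L+V)\,dt\le C_{K_0}+bD .$$

This bounds $D$ and the integral. Hence all these minimizers lie in one compact set $K_1$, and $\int_t^{t+1}|u|^2\le C$. Choose $h>T_0$ for which A2 holds on $K_1$.

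For $N\ge2h$ the periodicity constraint is regular, because the linearization is controllable. Convexity and A3 give $|L_u|\le C(1+|u|)$ on $K_1$, so the cost can be differentiated along bounded input variations. The multiplier rule yields a periodic $p$ with

$$L_u+B'p=0,\qquad \dot p=-A'p-L_x-V_x .\tag{6}$$

This is a lift. It is unique because the difference of two solutions satisfies (2). Varying the period by rescaling time gives claim 2.

Finally, suppose that $|p_j(0)|\to\infty$ along a sequence of minimizers. On $[0,h]$, pass to a subsequence with inputs converging weakly and states converging uniformly. In (6), $A$ and $L_u$ are bounded in $L^2$, $L_x+V_x$ is bounded in $L^1$, and $A$ is affine in $u$. So $p_j/|p_j(0)|$ has a uniform subsequential limit that is a nonzero solution of (2). This contradicts the choice of $h$. ∎

**Lemma 2.** *There are $r_0>0$ and $C_1\ge1$ with the following property. Take an arc $[t_0,t_1]$ of duration $h$ of a $V$-minimizer, $V\in\mathcal B$. Take points $x(t_i)+\delta_i\in X$ with $\delta:=|\delta_0|+|\delta_1|\le r_0$. These points are joined in time $h$ by a trajectory whose state and input are within $C_1\delta$ of those of the arc. Its cost exceeds that of the arc by*

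$$p(t_0)'\delta_0-p(t_1)'\delta_1+O(\delta^2).\tag{7}$$

*Proof.* The inputs of these arcs are uniformly bounded and Lipschitz. So the pairs $(x(t_0),u)$ have compact closure in $X\times C[0,h]$, and every trajectory in the closure is nonsingular. Near each pair, finitely many continuous input variations make the endpoint map a submersion. The implicit function theorem and a finite cover give connecting trajectories that depend smoothly on the endpoints, with uniform bounds. Their cost is uniformly $C^{1,1}$ in the endpoints. By (6), its first variation is $-\int\frac{d}{dt}(p'\delta x)\,dt$. ∎

Applying Lemma 2 on both sides of a time $t$ makes a minimizer pass through a nearby point $y$ at that time. We call this *pinning*. The linear terms in (7) cancel, so pinning costs at most $C|x(t)-y|^2$. Pinning to the same point at $j$ times, cyclically at least $2h$ apart, splits the loop into $j$ loops of period at least $2h$.

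**Lemma 3.** *For $V\in\mathcal B$ and $\theta>0$, there are $V$-minimizers of arbitrarily large period with excess at most $\theta$.*

*Proof.* Cover the projection of $\mathcal K$ by $M$ sets of diameter at most $\delta\le r_0$. For $\theta_1>0$, repeating a nearly optimal loop shows that there is a minimizer of period $N\ge4h$ and excess at most $\theta_1N$. Among $\lfloor N/2h\rfloor$ times spaced $2h$ apart, some $j\ge N/(4hM)$ have states in the same set. Pin them to one point. One of the resulting loops has excess at most $4hM\theta_1+C\delta^2$. This can be made arbitrarily small by choosing $\delta$ and then $\theta_1$. Repeat that loop a prescribed number of times, and replace it by a minimizer of the same period. ∎

**Lemma 4.** *Let $V,\tilde V\in\mathcal B$. If $(x_1,p_1)$ lies on the lift of a $V$-minimizer $P_1$, and $(x_2,p_2)$ on that of a $\tilde V$-minimizer $P_2$, then*

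$$|p_1-p_2|^2\le C\big(|x_1-x_2|^2+E_V(P_1)+E_V(P_2)+\|V-\tilde V\|_\infty\big).\tag{8}$$

*Consequently, an optimal loop is an equilibrium, or traces an embedded $C^2$ closed curve with nonzero velocity.*

*Proof.* Take $r>0$ with $r^2$ at least the bracket in (8). Since costates are bounded, we may assume that $r$ is small. Let $y\in X$ with $|y-x_1|\le r$. By Lemma 2, make $P_1$ arrive at $y$ instead of $x_1$. Make $P_2$ depart from $y$ and arrive at $x_1$. The result is a single loop, and its excess is nonnegative, so

$$0\le(p_2-p_1)'(y-x_1)+Cr^2 .$$

Varying $y$ bounds the component of $p_2-p_1$ tangent to $X$ at $x_1$ by $Cr$. The normal component is $O(|x_1-x_2|)$. This proves (8).

An optimal loop, repeated if necessary, is a minimizer with $H_V=c_V$. Its state is $C^2$ by the Hamiltonian equations. By (8), the state determines the costate on optimal loops, so the loop has no self-intersection within its least period. If its velocity vanishes at some time, then $L+V=c_V$ there, so that point is an optimal equilibrium. The lift of this equilibrium is constant by uniqueness, and (8) shows that the loop coincides with it. ∎

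**Lemma 5.** *For nonempty compact $S\subset\mathbb R^\nu$ and $0<\rho\le1$, there is a function $\varphi$ with $C_\nu$-Lipschitz gradient, constant where $d(x,S)\ge2\rho$, such that*

$$\min\{d(x,S)^2,\rho^2\}\le\varphi(x)\le C_\nu\min\{d(x,S)^2,\rho^2\},\qquad|\nabla\varphi|\le C_\nu\rho .$$

*The constant depends only on $\nu$. If $S$ is a point or an embedded $C^2$ closed curve, $\varphi$ can be chosen $C^2$.*

*Proof.* Write $d=d(\cdot,S)$. The regularized distance [21, Ch. VI, Thm. 2] is a function $\Delta$, smooth off $S$, with $d\le\Delta\le Cd$, $|\nabla\Delta|\le C$ and $|\nabla^2\Delta|\le C/d$. Here $C$ depends only on $\nu$. Take $\varphi=\rho^2\psi(\Delta^2/\rho^2)$, where $\psi$ is smooth, nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$.

In the last case, for small $r<\rho/2$ the function $d^2$ is $C^2$ on $\{d<2r\}$, with Hessian of norm at most $4$. Interpolate between $d^2$ on $\{d\le r/2\}$ and $\varphi$ on $\{d\ge r\}$, using a cutoff in $d^2/r^2$. Both functions are $O(r^2)$ there, with gradients $O(r)$, so the bounds persist. ∎

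**Lemma 6.** *If $V_0\in C^2_b(X)$ has no optimal loop, then it is a $C^2_b$ limit of potentials with a periodic turnpike.*

*Proof.* Subtract a constant so that $c_{V_0}=0$, and write $J=J_{V_0}$. Then $J>0$ on every loop. Let $\mathcal B$ be the unit $C^{1,1}$ ball about $V_0$. We fix a small $\varepsilon>0$ and then take $k>0$ sufficiently small. **No constant below depends on $\varepsilon$ or $k$.**

*Step 1: the loop $\gamma$.* Put

$$\tau=\inf\{J(P)+k|P|:\ |P|\ge2h\}.\tag{9}$$

A minimizing sequence has bounded periods and can be taken to consist of $V_0$-minimizers. Their lifts have a convergent subsequence, so a $V_0$-minimizer $\gamma$ attains (9). Let $T$ be its period. Lemma 3 gives $\tau\to0$ as $k\to0$. Also $T\to\infty$, since a bounded subsequence of periods would produce a loop with $J=0$.

By Lemma 1, $L+V_0+p'\dot\gamma=-k$ along $\gamma$. If $\min|\dot\gamma|$ tended to zero along a sequence $k\to0$, we would obtain an equilibrium of zero cost. Hence $|\dot\gamma|\ge\alpha$. The Hamiltonian equations give $|\dot\gamma|+|\ddot\gamma|\le C$.

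*Step 2: the tube.* With $|s-s'|$ measured in $\mathbb R/T\mathbb Z$, we claim that

$$|\gamma(s)-\gamma(s')|\ge\begin{cases}\alpha_1|s-s'|,&|s-s'|\le2h,\\ \alpha_1\sqrt\tau,&|s-s'|\ge2h.\end{cases}\tag{10}$$

For $|s-s'|$ below a fixed small constant, this follows from the derivative bounds. Suppose the first estimate failed in the remaining range. Along a sequence $k\to0$, the short arcs between $s$ and $s'$ would converge to a loop. The complementary arcs can be closed at cost $o(1)$ by Lemma 2, so their cost is at least $-o(1)$. The short arcs then cost at most $\tau+o(1)$. Their limit has $J\le0$, which is impossible.

For the second estimate we may assume that the distance is at most $r_0$. Pin $\gamma$ at time $s'$ to the point $\gamma(s)$. Both resulting loops are admissible in (9), so $2\tau\le\tau+C|\gamma(s)-\gamma(s')|^2$. This proves (10).

Set $\Lambda=1+2C_1$ and $\rho=\alpha_1\sqrt\tau/(8\Lambda)$. Let $x\in\mathbb R^\nu$ satisfy $d(x,\gamma)<3\Lambda\rho$. By (10), the parameters $s$ with $|x-\gamma(s)|<3\Lambda\rho$ lie in an interval of length $O(\sqrt\tau)$. On that interval $|x-\gamma(s)|^2$ is strictly convex. So $x$ has a unique nearest point $\gamma(\sigma(x))$. The *phase* $\sigma$ is $C^1$, with bounded derivative

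$$D\sigma(x)v=\frac{\dot\gamma(s)'v}{|\dot\gamma(s)|^2-(x-\gamma(s))'\ddot\gamma(s)},\qquad s=\sigma(x).\tag{11}$$

Write $\mathcal T=\{x\in X:d(x,\gamma)<\rho\}$.

*Step 3: the perturbation.* Let $\varphi_\gamma$ be the $C^2$ function of Lemma 5 for $\gamma$ and $\rho$. Let $U$ bound the inputs associated with $\mathcal K$. Let $\mathcal C$ be the class of loops whose phase advances by exactly $T$ and which satisfy, almost everywhere,

$$d(x,\gamma)\le\Lambda\rho,\qquad|u|\le U+1,\qquad\dot\sigma\ge\tfrac12 .$$

This class contains $\gamma$, and its periods lie in $[\alpha T,2T]$. The constraints are closed, and convex in $u$. By weak compactness, some $P^\star\in\mathcal C$ minimizes the average of $L+V_0+\varepsilon\varphi_\gamma$ over $\mathcal C$. Call this average $a$.

Let $\varphi_\star$ be the $C^{1,1}$ function of Lemma 5 for $P^\star$ and $\rho$, and set

$$V=V_0+\varepsilon\varphi_\gamma+\varepsilon\varphi_\star .$$

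Then $\|V-V_0\|_{C^{1,1}}\le C\varepsilon$, so $V\in\mathcal B$. Moreover $0\le V-V_0\le C\tau$, and

$$0\le c_V\le a\le J(\gamma)/T=\tau/T-k .\tag{12}$$

We will prove that $c_V=a$.

The loop $P^\star$ has exactly one point $x^\star(s)$ of each phase $s$, and $x^\star$ is $C$-Lipschitz. For $x\in\mathcal T$ we have $d(x,P^\star)\le2\Lambda\rho$, and $\sigma$ is $C$-Lipschitz along the segment from $x$ to a nearest point of $P^\star$. Therefore

$$|x-x^\star(\sigma(x))|^2\le C\,d(x,P^\star)^2\le C\varphi_\star(x),\qquad x\in\mathcal T .\tag{13}$$

Also $\varphi_\star(\gamma(s))\le C|\gamma(s)-x^\star(s)|^2\le C\varphi_\gamma(x^\star(s))$, while $\varepsilon\int_{P^\star}\varphi_\gamma\,dt\le a|P^\star|\le2\tau$. Since $\dot\sigma\le C$ on $P^\star$, it follows that

$$E_V(\gamma)\le J_V(\gamma)\le C\tau .\tag{14}$$

*Step 4: a competitor.* Suppose that $c_V<a$. Lemma 3 gives a $V$-minimizer $P$ with $E_V(P)\le\tau$ and with period $N$ so large that

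$$J_V(P)<aN .\tag{15}$$

Write $x(t)$ for its state. Whenever $x(t)\in\mathcal T$, estimates (8) and (14) show that its lift is within $O(\sqrt\tau)$ of the lift of $\gamma$ at the same phase. The same is then true of the velocities. Using (11) and the orthogonality of $x-\gamma(\sigma)$ to $\dot\gamma(\sigma)$, we obtain, almost everywhere while $x(t)\in\mathcal T$,

$$|\dot\sigma-1|\le C\sqrt\tau,\qquad\Big|\frac{d}{dt}\,d(x(t),\gamma)\Big|\le C\sqrt\tau .\tag{16}$$

For each phase $s$, let

$$\Sigma_s=\{t\in\mathbb R/N\mathbb Z:\ x(t)\in\mathcal T,\ \sigma(x(t))=s\}.$$

Its points are at least $2h$ apart. Indeed, suppose $t,t+\theta\in\Sigma_s$ with $0<\theta<2h$. The vector fields of $H_V$ and $H_{V_0}$ differ by $O(\sqrt\tau)$, so Gronwall's inequality gives $|x(t+\theta)-\gamma(s+\theta)|=O(\sqrt\tau)$. By (10), $\theta=O(\sqrt\tau)$. Thus $\dot\gamma(s)'\dot x>0$ on $[t,t+\theta]$. But both endpoints lie in the hyperplane through $\gamma(s)$ normal to $\dot\gamma(s)$, a contradiction.

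*Step 5: cutting at one phase.* Suppose $\Sigma_s\ne\emptyset$. Among the points $x(t)$ with $t\in\Sigma_s$, let $y$ be one nearest to $x^\star(s)$. For each $t\in\Sigma_s$,

$$|x(t)-y|\le\min\{2\rho,\ 2|x(t)-x^\star(s)|\}.$$

Pin $P$ to $y$ at all these times. By (13), this costs at most $C\sum_{t\in\Sigma_s}\varphi_\star(x(t))$. It splits $P$ into loops $Q$ of period at least $2h$. Call $Q$ *inner* if the corresponding arc of $P$ lies in $\mathcal T$, and *outer* otherwise.

An inner loop belongs to $\mathcal C$. Its original arc makes exactly one turn, and pinning changes the state and input by at most $2C_1\rho$. So it stays within $\Lambda\rho$ of $\gamma$, still makes one turn, and has $\dot\sigma=1+O(\sqrt\tau)$ by (11). By the definition of $a$,

$$J_V(Q)-a|Q|\ge\varepsilon\int_Q\varphi_\star\,dt .$$

For an outer loop, (9) and (12) give

$$J_V(Q)-a|Q|\ge\tau-\frac\tau T|Q|+\varepsilon\int_Q(\varphi_\gamma+\varphi_\star)\,dt .$$

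Let $n_s$ be the number of outer loops, and $R_s$ the set of times that they occupy. Let $M_s$ be the set of times within $h$ of $\Sigma_s$, outside which $P$ is unchanged. Sum the inequalities and discard the nonnegative penalties on $M_s$:

$$\begin{aligned}J_V(P)-aN\ge{}&\ \tau n_s-\frac\tau T|R_s|-C\sum_{t\in\Sigma_s}\varphi_\star(x(t))\\&+\varepsilon\int_{M_s^c}\varphi_\star(x(t))\,dt+\varepsilon\int_{R_s\setminus M_s}\varphi_\gamma(x(t))\,dt .\end{aligned}\tag{17}$$

If $\Sigma_s=\emptyset$, apply the outer estimate to $P$ itself. Then (17) holds with $n_s=0$, $M_s=\emptyset$ and $R_s=\mathbb R/N\mathbb Z$.

*Step 6: averaging over phases.* Write $\langle\cdot\rangle=T^{-1}\int_0^T\cdot\,ds$. Since $0<\dot\sigma\le2$ in $\mathcal T$, a change of variables gives

$$\Big\langle\sum_{t\in\Sigma_s}\varphi_\star(x(t))\Big\rangle\le\frac2T\int_P\varphi_\star\,dt .\tag{18}$$

For the same reason, a given time belongs to $M_s$ for at most a fraction $4h/T$ of the phases. The two terms of (17) containing $\varphi_\star$ therefore have total average at least $(\varepsilon/2-C/T)\int_P\varphi_\star\,dt$. This is nonnegative for small $k$. If $P$ lies entirely in $\mathcal T$, all loops are inner, and we have contradicted (15).

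Otherwise, let $Z$ be the set of times with $x(t)\notin\mathcal T$. Its complement is a union of disjoint open intervals $I$. Let $\Theta_I=\int_I\dot\sigma\,dt$. The fraction of phases met during $I$ is $\mu_I=\min\{\Theta_I/T,1\}$. Outer loops begin exactly at the last point of $\Sigma_s$ in each interval that meets $\Sigma_s$. Hence

$$\langle n_s\rangle=\sum_I\mu_I .$$

The average number of points of $\Sigma_s$ in $I$ is $\Theta_I/T$. So the average number of inner loops in $I$ is $\Theta_I/T-\mu_I$, and each advances the phase by $T$. The average phase advance on $I\cap R_s$ is therefore $T\mu_I$. By (16),

$$\langle|R_s|\rangle\le|Z|+(1+C\sqrt\tau)\,T\sum_I\mu_I .$$

The leading terms cancel, leaving

$$\Big\langle\tau n_s-\frac\tau T|R_s|\Big\rangle\ge-\frac\tau T|Z|-C\tau^{3/2}\sum_I\mu_I .\tag{19}$$

The penalty $\varphi_\gamma$ pays for this remainder. Each $I$ begins at distance $\rho$ from $\gamma$, and $\rho$ is a fixed multiple of $\sqrt\tau$. By (16), there is a constant $\alpha_2>0$ such that $d(x,\gamma)\ge\rho/2$ on the initial subinterval $I_0\subset I$ of length $\min\{|I|,\alpha_2\}$. Note that $\mu_I\le C|I_0|$.

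A time in $Z$ always belongs to $R_s$. A time in $I_0$ belongs to $R_s$ unless phase $s$ has already been met in $I_0$, which happens for at most a fraction $2\alpha_2/T$ of the phases. So for large $T$, each of these times belongs to $R_s\setminus M_s$ for at least half of the phases. Averaging (17) now gives

$$J_V(P)-aN\ge\Big(\frac{\varepsilon\rho^2}2-\frac\tau T\Big)|Z|+\Big(\frac{\varepsilon\rho^2}8-C\tau^{3/2}\Big)\sum_I|I_0| .$$

The ratio $\rho^2/\tau$ is constant, while $T\to\infty$ and $\tau\to0$. Both coefficients are thus positive for small $k$, contradicting (15). Hence $c_V=a$, and $P^\star$ is optimal for $V$.

*Step 7: smoothing.* By Lemma 4, $P^\star$ is an embedded $C^2$ curve. Let $\tilde\varphi_\star$ be its $C^2$ function from Lemma 5, with the same $\rho$, and put

$$\tilde V=V_0+\varepsilon\varphi_\gamma+2C_\nu\varepsilon\tilde\varphi_\star .$$

Then $\tilde V\ge V+\varepsilon\varphi_\star$, with equality on $P^\star$. So $\tilde V$ satisfies (3) with $\kappa=\varepsilon\rho^2$, and $\|\tilde V-V_0\|_{C^2}\le C\varepsilon$. ∎

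**Lemma 7.** *If $V\in C^2_b(X)$ has a periodic turnpike $P^\star$, then the lift of $P^\star$ is hyperbolic.*

*Proof.* Repeat $P^\star$ so that its period is at least $2h$, and let $z_0=(x_0,p_0)$ lie on its lift. Suppose first that $P^\star$ is nonconstant. Let $\Phi$ be the derivative of the return map for this period, on a section through $z_0$ in $\{H_V=c_V\}$. If $\Phi$ has an eigenvalue of modulus one, there is a real $\xi\ne0$ such that $\Phi^j\xi$ is bounded and has a subsequence converging to $\xi$.

Take a curve $z_r=(x_r,p_r)$ in the section with tangent $\xi$ at $r=0$. Follow the flow for $j$ returns, obtaining an arc $Q_r$ that ends at $(\hat x_r,\hat p_r)$. By (6) and $H_V=c_V$,

$$\frac{d}{dr}\int_{Q_r}(L+V-c_V)\,dt=p_r'\,\partial_rx_r-\hat p_r'\,\partial_r\hat x_r .\tag{20}$$

The integral therefore equals $p_0'(x_r-\hat x_r)+O(r^2)$. This holds for $r$ small depending on $j$, with a constant independent of $j$, because $\Phi^j\xi$ is bounded.

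Close $Q_r$ with a copy of $P^\star$ whose endpoints are moved by Lemma 2. The linear terms cancel, so the resulting loop has excess $O(r^2)$. Apply (3), divide by $r^2$, and let $r\to0$. This gives

$$\sum_{i<j}G(\Phi^i\xi)\le C/\kappa\qquad\text{for all }j.$$

Here $G(\xi)$ is the integral over one period of the squared component of $\delta x$ normal to $\dot x$, where $(\delta x,\delta p)$ is the linearized solution starting at $\xi$. Recurrence forces $G(\xi)=0$.

Hence $\delta x=\omega(t)\dot x$ over one period. Put $\zeta=\delta p-\omega\dot p$. The linearized equation for $x$ and the constraint $\delta H_V=0$ give

$$-BL_{uu}^{-1}B'\zeta=\dot\omega\,\dot x,\qquad\zeta'\dot x=0 .$$

Multiplying the first equation by $\zeta'$ gives $B'\zeta=0$, and then $\dot\omega=0$. The linearized equation for $p$ reduces to $\dot\zeta=-A'\zeta$. By A2, $\zeta=0$. So $\xi$ is tangent to the flow, contradicting its choice.

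For an equilibrium, let $\Phi$ be the derivative of the time-$2h$ map on the whole phase space. Formula (20) holds for fixed durations, and the same argument gives $\delta x=0$. Then $\delta p$ solves (2), so it vanishes as well. ∎

**Lemma 8.** *The set of potentials with a periodic turnpike is open in $C^2_b(X)$.*

*Proof.* Let $V$ satisfy (3). Constants may now depend on $P^\star$ and $\kappa$. Put $D=\min\{1,d(\cdot,P^\star)^2\}$. If $\|\tilde V-V\|_{C^2}\le\theta$, then $|c_{\tilde V}-c_V|\le\theta$, so every loop $Q$ satisfies

$$E_{\tilde V}(Q)\ge\int_Q(\kappa D-2\theta)\,dt .\tag{21}$$

We first claim the following. For any neighbourhood $\mathcal N$ of the lift of $P^\star$ and all small $\theta$, every $\tilde V$-minimizer $P$ with $E_{\tilde V}(P)\le\theta$ has its lift in $\mathcal N$.

By Lemma 4 it suffices to control the state. Fix $\delta_1>0$ and suppose that $d(x(0),P^\star)\ge\delta_1$. Speeds are bounded, so $\int_{-h}^h\kappa D\,dt\ge\kappa_1$ for some $\kappa_1>0$ depending on $\delta_1$. Take $\delta$ small and $\theta\le\kappa\delta^2/2$. If $P$ never comes within $\delta$ of $P^\star$, then (21) gives $\theta\ge\kappa_1-4h\theta$, which is false for small $\theta$.

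Otherwise, let $t_1\le-h$ and $t_2\ge h$ be the times closest to zero at which $d(x,P^\star)\le\delta$. Then $t_2-t_1\le3|P|$. Split three turns of $P$ into the arc $[t_1,t_2]$ and the remainder. Split a bounded number of turns of $P^\star$ into two arcs of duration at least $2h$, at points within $\delta$ of $x(t_1)$ and $x(t_2)$. Move their endpoints by Lemma 2, and use them to close the two arcs of $P$. The two loops have nonnegative $\tilde V$-excesses whose sum is $O(\theta+\delta)$. By (21), the loop containing $[t_1,t_2]$ has excess at least $\kappa_1-C\theta$. This is impossible for small $\delta$, which proves the claim.

We now use Lemma 7 and the persistence and local maximality of hyperbolic fixed points [23], applied to the return maps. For a suitable $\mathcal N$ and all $\tilde V$ near $V$, every orbit of $H_{\tilde V}$ that stays in $\mathcal N$ belongs to a single $C^1$ family of periodic orbits $P_e$. The parameter $e$ is the value of $H_{\tilde V}$ and ranges over a compact interval. If $P^\star$ is an equilibrium, there is just one such orbit, and it is an equilibrium.

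By Lemma 3 and the claim, this family contains loops of arbitrarily small excess. It therefore contains an optimal loop $\tilde P$, whose lift lies in $\mathcal N$. In the nonconstant case, Lemma 1 shows that the parameter of $\tilde P$ is a zero of

$$g(e)=J_{\tilde V}(P_e)-e|P_e| .$$

The first variation formula gives $dg/de=-|P_e|<0$, so this zero is unique.

Let $\varphi$ be the $C^2$ function of Lemma 5 for $\tilde P$ and $\rho=1$. For small $\tilde\kappa>0$, the preceding discussion also applies to $\tilde V-\tilde\kappa\varphi$. Since $\varphi$ and $\nabla\varphi$ vanish on $\tilde P$, its lift remains an orbit in $\mathcal N$, with the same cost and Hamiltonian value. By uniqueness, $\tilde P$ is also optimal for $\tilde V-\tilde\kappa\varphi$. Thus $c_{\tilde V-\tilde\kappa\varphi}=c_{\tilde V}$, which gives (3) for $\tilde V$. ∎

*Proof of Theorem 1.* If $V$ has an optimal loop, Lemmas 4 and 5 provide a $C^2$ function $\varphi$ for that loop, with $\rho=1$. Then $V+\varepsilon\varphi$ satisfies (3) for every $\varepsilon>0$. Otherwise Lemma 6 applies. This proves density, and Lemma 8 proves openness. Claim 1 follows from Lemmas 4 and 7. For claim 2, (3) gives $c_{V-\bar\kappa\varphi}=c_V$ with $\bar\kappa=\kappa/C_\nu$. Apply claim 3 of Lemma 1 to $V-\bar\kappa\varphi$. ∎

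*Proof of Proposition 1.* Along a solution of (2), conditions (5) give

$$\frac{d}{dt}\,\eta'W^+\eta\ge2\lambda\,\eta'W^+\eta,\qquad\frac{d}{dt}\,\eta'W^-\eta\le-2\lambda\,\eta'W^-\eta .$$

The ratio $\eta'W^+\eta/\eta'W^-\eta$ grows at least like $e^{4\lambda t}$. It is also bounded above and below, so the duration is bounded. This is A2.

By [1, Thm. 1], a uniformly bounded CCM satisfying the strong conditions allows every state to be driven exponentially towards any forward-complete target, in particular towards $x_e$. By A2 the linearization at $x_e$ is controllable, so $x_e$ can be reached exactly. The same argument for the reversed system completes A1. ∎

*Proof of Corollary 1.* Take the set and the target $P^\star$ from Theorem 1. The controller of [1] integrates the gain $-\frac12\beta^+B'(W^+)^{-1}$ along a path from the target to the state, and the length of this path decays exponentially. The paths stay in a compact set, so both the state error and the input error decay exponentially. The closed-loop cost on $[0,t]$ is thus at most $c_Vt$ plus a constant. By (4), every trajectory from the same state costs at least $c_Vt-C(x(0))$. ∎

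*Proof of Corollary 2.* It suffices to work in an arbitrary open ball of $C^2(X)$. For potentials in this ball, the minimizing measures lie in a fixed compact subset of $TX$. One can replace $\mathcal L$ outside a larger compact set by a Tonelli Lagrangian that is quadratic at infinity, without changing these measures or the flow near them [22].

Embed $X$ in $\mathbb R^\nu$, let $B(x)$ be the orthogonal projection onto $T_xX$, and put

$$f=0,\qquad L(x,u)=\mathcal L(x,Bu)+|u-Bu|^2 .$$

Then A1–A3 hold, and the flow of $H_V$ is conjugate to the Euler–Lagrange flow of $\mathcal L+V$. Let $V$ have a periodic turnpike. By (4) and the ergodic theorem, the measure carried by $P^\star$ is minimizing, and every minimizing measure projects into $P^\star$. By Mather's graph theorem [11], the union of their supports projects injectively to $X$. So there is no other minimizing measure. Hyperbolicity is claim 1 of Theorem 1. ∎
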